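# Frozen transformers need polynomially growing attention logits to learn at the minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a transformer with fixed weights can regress in context as the number $n$ of examples grows. Only the attention logits may be rescaled with $n$, by a factor of at most $\beta_n$. For $\alpha$-Hölder regression functions on $[0,1]^d$, we determine the best rate over all depths and widths. If $\beta_n$ is bounded, no transformer is consistent. If $\beta_n$ diverges more slowly than every power of $n$, the optimal squared error is $\beta_n^{-\alpha+o(1)}$. In particular, logarithmic scaling yields at best $(\log n)^{-\alpha+o(1)}$, however deep the network is. If $\beta_n=n^\varepsilon$ for any $\varepsilon\in(0,1]$, the minimax rate $n^{-2\alpha/(2\alpha+d)}$ is attainable, and $\Theta(1/\varepsilon)$ layers are necessary and sufficient. The sharp lower bound rests on a structure theorem for the limit of infinitely many tokens: under a uniform design, all hidden states are extremely close to semialgebraic functions of complexity $\beta^{o(1)}$. The polynomial regime escapes this limit by building a fine coordinate system out of the randomness of the sample.

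## 1 Introduction

This paper concerns the statistical power of a single transformer that is given more and more examples. A prior-data fitted network (Müller et al., 2022; Hollmann et al., 2025) is trained once. It then receives a labelled sample and a query, and predicts in one forward pass. The same weights must serve every sample size, whereas a classical estimator shrinks its bandwidth as data accumulate.

The examples $z_i=(x_i,y_i)$ enter such a network through their empirical measure
$$\mu_n=\frac1n\sum_{i=1}^n\delta_{(x_i,y_i)}.$$
If a token $z$ currently has state $\xi(z)$, an attention head with score matrix $W$ returns
$$\operatorname{Att}_W(\mu,\xi)(z)=\frac{\int e^{\langle \xi(z),W\xi(z')\rangle}\,\xi(z')\,d\mu(z')}{\int e^{\langle \xi(z),W\xi(z')\rangle}\,d\mu(z')} \tag{1}$$
with $\mu=\mu_n$. The usual way to adapt a network to long contexts is to multiply $W$ by a factor that grows with $n$. Our question is which learning rates are possible when $\|W\|\le\beta_n$.

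One head can realize a Gaussian kernel of bandwidth $\beta^{-1/2}$. Each further layer can magnify small differences by another factor $\beta$, so one might expect a deep network to resolve much finer scales. We show that this expectation is false when $\beta_n$ is subpolynomial, and true as soon as $\beta_n$ is polynomial.

**Prior work.** Nagler (2023) initiated the study of prior-data fitted networks with fixed weights and growing samples. He showed that vanishing bias requires localization around the query. For one attention layer at a fixed temperature, he showed that the variance vanishes but localization is not ensured. To our knowledge, the rates available to deep networks, or to networks with growing logits, have remained open.

Minimax upper bounds for in-context regression let the network depend on $n$. Kim et al. (2024) use a growing feature map, and Ching et al. (2026) implement local polynomial regression with a number of layers of order $\log n$. Collins et al. (2024) analyze a softmax head as a kernel smoother whose bandwidth is set by its weights.

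A separate literature studies long contexts. With bounded logits, attention disperses and the output is insensitive to a small fraction of the tokens (Hahn, 2020; Veličković et al., 2025; Pasten et al., 2025). Logarithmic or polylogarithmic rescaling has been proposed as a remedy (Chiang and Cholak, 2022; Peng et al., 2024; Nakanishi, 2025), and Chen et al. (2025) identify $\log n$ as the critical scale in a model of rank collapse. We find that optimal regression requires a much larger scale.

We use the description of attention as a map on measures (Castin et al., 2024; Furuya et al., 2025). From Furuya et al. (2026) we take the technique of representing a sampled function by an empirical graph measure and passing to the continuum in Wasserstein distance. The universality theorems in this line of work provide a new network for each target accuracy, so they do not address a fixed network.

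### Our contributions

**1. An obstruction for every mask and positional bias.** A depth-$L$ frozen transformer has risk at least $c\beta^{-2\alpha L}$ at every sample size. Bounded logits therefore rule out consistency, and subpolynomial logits rule out every polynomial rate.

**2. A sharp resolution limit that does not depend on depth.** For unmasked transformers and $\beta_n=n^{o(1)}$, the risk is at least $\beta_n^{-\alpha-o(1)}$. A network of depth $\lceil\alpha\rceil$ attains $\beta_n^{-\alpha}$.

**3. A structure theorem for continuum attention.** We introduce a class of functions with accurate semialgebraic approximations of low complexity. We prove that it is closed under integration, and hence under attention.

**4. Every polynomial scale suffices.** With $\beta_n=n^\varepsilon$, a frozen transformer of depth $O(1/\varepsilon)$ attains the minimax rate. This order of depth is optimal.

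## 2 Regression functions and their measures

Fix $d\ge1$ and $\alpha>0$, and put $q=\lceil\alpha\rceil-1$. Let $\mathcal F$ consist of the functions $f:[0,1]^d\to[-\frac12,\frac12]$ whose partial derivatives up to order $q$ are bounded by $1$, and whose derivatives of order $q$ are $(\alpha-q)$-Hölder with constant $1$.

The examples are independent copies of $(x,y)$. The point $x$ has an unknown density $\pi$ with values in $[\frac12,2]$, the label $y$ lies in $\{-1,1\}$, and $\mathbb E[y\mid x]=f(x)$ for some $f\in\mathcal F$. The minimax squared $L^2$ error for estimating $f$ is of order $n^{-2\alpha/(2\alpha+d)}$ (Stone, 1982).

Examples belong to $Z_\pm=[0,1]^d\times\{-1,1\}$. A query $x$ is encoded as the token $(x,0)$, and we write $Z=[0,1]^d\times\{-1,0,1\}$.

Our lower bounds use only $\pi\equiv1$. The law $\mu_f$ of an example is then given by
$$\int g\,d\mu_f=\sum_{y=\pm1}\int_{[0,1]^d}g(x,y)\,\frac{1+yf(x)}2\,dx. \tag{2}$$
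This is the graph measure of $f$, with each point $(x,f(x))$ split between the two labels. We write $\mu_0$ for the case $f=0$.

## 3 Frozen transformers

**Definition 1.** A map between Euclidean spaces is *admissible* if it is a finite composition of $C^\infty$ maps and coordinatewise ReLUs.

This includes linear projections, residual connections, ReLU, GELU and gated MLPs, and normalization layers with a positive stabilizing constant.

**Definition 2.** A *frozen transformer* $T$ of depth $L$ and width $p$, with $H$ heads, consists of admissible maps $F_0:\mathbb R^{d+1}\to\mathbb R^p$ and $F_1,\dots,F_L:\mathbb R^{p(H+1)}\to\mathbb R^p$. Given score matrices $W=(W^{\ell,k})$ and a probability measure $\mu$ on $Z_\pm$, its states on $Z$ are
$$\xi^0=F_0,\qquad \xi^\ell=F_\ell\big(\xi^{\ell-1},\operatorname{Att}_{W^{\ell,1}}(\mu,\xi^{\ell-1}),\dots,\operatorname{Att}_{W^{\ell,H}}(\mu,\xi^{\ell-1})\big).$$
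The prediction $T_W(\mu,x)$ is the first coordinate of $\xi^L(x,0)$, and the risk is
$$R_n(T,W)=\sup_{f,\pi}\ \mathbb E\int_{[0,1]^d}\big(T_W(\mu_n,x)-f(x)\big)^2dx .$$

Thus every token attends to all examples. Value and output matrices are absorbed into the maps $F_\ell$, which do not depend on $n$.

We write $\|W\|=\max_{\ell,k}\|W^{\ell,k}\|_{\rm op}$ and always take $\beta\ge2$. Our lower bounds allow arbitrary deterministic score matrices with $\|W\|\le\beta$. Our constructions need only *rescalings*: $W^{\ell,k}=\gamma^{\ell,k}W_0^{\ell,k}$, where the matrices $W_0^{\ell,k}$ are fixed with norm at most $1$, and the scalars $\gamma^{\ell,k}\in[0,\beta]$ depend on $n$ and $\beta$.

The following elementary lemma is proved in Appendix B.

**Lemma 1.**

(i) There are $B,\Lambda\ge1$, depending only on $T$, such that all states and attention outputs have norm at most $B$, and all maps $F_\ell$ are $\Lambda$-Lipschitz on their possible inputs. For $\ell\ge1$, distance between inputs is the largest Euclidean distance between corresponding blocks.

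(ii) Consider two softmax averages with respect to the same measure, with values of norm at most $B$. If their values differ by at most $\delta$ and their logits by at most $\sigma$, then the averages differ by at most $\delta+2B\sigma$.

## 4 Lower bounds for frozen transformers

### 4.1 A bound for every sample size

Two rapidly oscillating functions can have measures that are much closer than the functions themselves. This gives our first result, proved in Appendix B.

**Theorem 1.** Let $T$ have depth $L$, and put $\Lambda_*=\Lambda^{L+1}(1+4\beta B^2)^L$. For all $n$ and all $\|W\|\le\beta$,
$$R_n(T,W)\ \ge\ c_\alpha\Lambda_*^{-2\alpha}\ \ge\ c_{T,\alpha}\,\beta^{-2\alpha L}.$$
The bound is witnessed by one of two cosine functions that depend only on $\alpha$ and $\Lambda_*$.

The statement remains true with additional data-independent tokens, bounded positional embeddings, and logits $\langle\xi_i,W_{ij}\xi_j\rangle+b_{ij}$, where $\|W_{ij}\|\le\beta$ and $b_{ij}\in[-\infty,\infty)$ do not depend on the data.

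The last sentence covers causal masks, rotary encodings, additive position biases and attention sinks. When $\beta$ is bounded, the two cosines can be taken independent of $n$. The network is then inconsistent at a fixed analytic regression function.

### 4.2 The sharp bound for long contexts

Theorem 1 leaves room for the exponent to improve with depth, and hidden states can indeed become steeper at every layer. To resolve fine scales throughout the domain, however, they would have to oscillate. We show that in the continuum they cannot.

The complexity of a semialgebraic function bounds the number and the degrees of the polynomials describing its graph; see Appendix A.

**Definition 3.** Consider a family of real functions $g$ on $[0,1]^m$, indexed by the pairs $(\beta,W)$ with $\|W\|\le\beta$. The family is *tame* if both of the following hold.

1. For some $C_0$, we have $\sup|g|+\operatorname{Lip}(g)\le\beta^{C_0}$.
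2. For all $K,\eta>0$ there is $C$ such that each $g$ is uniformly within $C\beta^{-K}$ of a semialgebraic function of complexity at most $C\beta^\eta$.

**Proposition 1.** Run any frozen transformer on $\mu_0$. For every layer $\ell$ and every $y\in\{-1,0,1\}$, the coordinates of $x\mapsto\xi^\ell(x,y)$ are tame.

The proof is in Appendix C. The proposition yields a cube of side $\beta^{-o(1)}$ on which all states are essentially smooth. On that cube, no attention kernel of any layer can vary on a scale below $\beta^{-1/2-o(1)}$. A faster oscillation placed there is invisible to the whole network. Appendix D makes this precise and proves our main lower bound.

**Theorem 2.** For every frozen transformer $T$ and every $\eta>0$, there are $c,D>0$ such that
$$R_n(T,W)\ \ge\ c\,\beta^{-\alpha-\eta}\qquad\text{whenever }\|W\|\le\beta\text{ and }n\ge\beta^D .$$

## 5 Matching constructions

### 5.1 Attaining the resolution limit

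One head computes the Gaussian-weighted moments needed for local polynomial regression, and further heads rescale them. This gives the following result, proved in Appendix E.

**Theorem 3.** There is a frozen transformer $T$ of depth $\lceil\alpha\rceil$ such that, for all $n$ and $\beta$, a rescaling with $\|W\|\le\beta$ achieves
$$R_n(T,W)\le C\big(\beta^{-\alpha}+n^{-2\alpha/(2\alpha+d)}\big).$$

### 5.2 Passing the resolution limit with polynomial logits

The condition $n\ge\beta^D$ in Theorem 2 is essential. When $\beta$ is a power of $n$, a fixed number of layers can magnify a thin slab of the domain until individual sample points become visible. These points serve as landmarks. Subtracting the nearest landmark and magnifying the remainder gives a random sawtooth map. Compositions of such maps then provide fine local coordinates. Composing sawtooth maps to create oscillation is a familiar device (Telgarsky, 2016); here the teeth come from the data.

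**Theorem 4.** For every $\varepsilon\in(0,1]$ there is a frozen transformer $T$ of depth $O(1/\varepsilon)$ such that, for all $n$, a rescaling with $\|W\|\le n^\varepsilon$ achieves
$$R_n(T,W)\le C\,n^{-2\alpha/(2\alpha+d)}.$$

The proof is in Appendix E. The four theorems combine as follows.

**Corollary 1.** Let $\beta_n\ge2$, and consider frozen transformers with $\|W_n\|\le\beta_n$.

(i) Some transformer has risk tending to zero if and only if $\beta_n\to\infty$.

(ii) Suppose $\beta_n\to\infty$ and $\beta_n=n^{o(1)}$. Then every transformer has risk at least $\beta_n^{-\alpha-o(1)}$, and some transformer has risk $O(\beta_n^{-\alpha})$.

(iii) Some transformer attains the minimax rate if and only if $\liminf_n\log\beta_n/\log n>0$. For $\beta_n=n^\varepsilon$ with $\varepsilon\le1$, the least depth that does so lies between $1/((2\alpha+d)\varepsilon)$ and $O(1/\varepsilon)$.

*Proof.* Part (i) follows from Theorems 1 and 3. In part (ii), $n\ge\beta_n^D$ holds eventually for every $D$, so Theorems 2 and 3 apply. For part (iii), Theorem 1 shows that the minimax rate forces $\beta_n^L\ge c\,n^{1/(2\alpha+d)}$, and Theorem 4 gives the converse. ∎

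## 6 Conclusions

The growth of the attention logits determines what a frozen transformer can learn from long contexts. Any divergent scale permits consistency, but a subpolynomial scale limits the resolution to about $\beta_n^{-1/2}$ at every depth. Any polynomial scale permits the minimax rate, with a depth inversely proportional to the exponent.

The results have limits. Theorem 2 concerns the unmasked architecture of Definition 2; for causal networks we prove only Theorem 1. The lower bounds exclude normalization without a stabilizing constant, as well as external preprocessing such as nearest-neighbour retrieval. The constructions use exact arithmetic and admissible maps that need not be finite ReLU networks. We make no claim that training finds them.

## A Basic notions

Let $Q\ge2$. A subset of $\mathbb R^m$ has *complexity at most $Q$* if it is a Boolean combination of sign conditions on at most $Q$ real polynomials of degree at most $Q$. The coefficients and the length of the Boolean formula are unrestricted. The complexity of a map is that of its graph. A Boolean combination of $M$ sets of complexity $Q$ has complexity at most $MQ$.

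Throughout, $\kappa$ denotes an exponent that depends only on the number of variables involved. Like the constants $c$ and $C$, it may change from line to line. We use four standard facts.

**(A1)** A set defined by a first-order formula in a fixed number of real variables, from at most $Q$ polynomials of degree at most $Q$, has complexity at most $Q^\kappa$.

**(A2)** Let $\Sigma\subset[0,1]^m\times[0,1]$ have complexity $Q$ and finite fibres $\Sigma_x$. Then each fibre has at most $Q^\kappa$ points. The function giving the $k$-th smallest point of $\Sigma_x$, or $1$ if there is none, has complexity at most $Q^\kappa$.

Both facts follow from cylindrical algebraic decomposition. In fixed dimension it produces polynomially many cells, each of polynomial complexity (Collins, 1975; Basu et al., 2006, Chapters 5, 11 and 12).

**(A3)** A subset of $[0,1]^d$ with complexity $Q$ and empty interior is disjoint from some cube in $[0,1]^d$ of side $c_dQ^{-2}$.

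Indeed, such a set lies in the zero set of the product of its nonzero defining polynomials, which has degree at most $Q^2$. By Wongkew (1993), the points of $[0,1]^d$ within distance $\delta\le Q^{-2}$ of that zero set have volume at most $C_dQ^2\delta$. For $\delta$ a small multiple of $Q^{-2}$, they cannot cover $[\frac14,\frac34]^d$.

**(A4)** By Jackson's theorem, a $C^\infty$ function on a fixed box is uniformly within $C_rS^{-r}$ of a polynomial of degree at most $S$, for every $r$ and $S$.

We write $\operatorname{clip}_b(u)=\max(-b,\min(b,u))$.

## B Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Attention outputs are averages of states, so they lie in any ball that contains the states. Admissible maps are bounded and Lipschitz on bounded sets. Part (i) follows by induction over the layers.

For part (ii), changing the values costs at most $\delta$. Next interpolate linearly between the two logit functions. The derivative of the softmax average is the covariance of the values with the logit difference, and its norm is at most $2B\sigma$. ∎

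If all states entering a layer change by at most $\delta$, the logits change by at most $2\beta B\delta$. By Lemma 1,
$$\text{the states leaving the layer change by at most }\Lambda(1+4\beta B^2)\,\delta. \tag{3}$$
This also holds for the extensions in Theorem 1, since masks and biases can be absorbed into the averaging measure of each token.

*Proof of Theorem 1.* In this proof $\pi$ denotes the number, and the design is uniform. Let $k=\lceil\Lambda_*\rceil$ and $a=\frac12(2\pi k)^{-\alpha}$. The functions $f_\pm(x)=\pm a\cos(2\pi kx_1)$ belong to $\mathcal F$.

Under either measure $\mu_{f_\pm}$ the label is uniform. Given $y$, the coordinate $x_1$ has distribution function
$$G_{\pm,y}(t)=t\pm\frac{ya\sin(2\pi kt)}{2\pi k},$$
and the other coordinates are independent and uniform.

Couple the two samples by using the same labels, the same other coordinates, and $x_1=G_{\pm,y}^{-1}(U)$ for a common uniform variable $U$. Each version of $x_1$ is within $a/(2\pi k)$ of $U$. Hence corresponding tokens are always within $a/(\pi k)$ of each other.

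By (3), the two predictions $\hat f_\pm$ differ by at most $\Lambda_*a/(\pi k)\le a/\pi$ at every query. Since $\|f_+-f_-\|_2=\sqrt2\,a$,
$$\|\hat f_+-f_+\|_2+\|\hat f_--f_-\|_2\ge(\sqrt2-1/\pi)\,a\ge a .$$
One of the two expected squared errors is therefore at least $a^2/4\ge c_\alpha\Lambda_*^{-2\alpha}$. ∎

## C Proof of Proposition 1

The main difficulty is integration. Quadrature replaces an integral by a sum of many semialgebraic functions, and the degree of such a sum can be exponential in the number of terms. We avoid this by approximating all the terms by polynomials in one common system of coordinates.

This is a variant of the parametrization method of Yomdin (1987) and Gromov (1987); see Binyamini and Novikov (2019) for polynomial complexity bounds in that theory. We prove the version that we need. It is essential below that $\kappa$ never depends on the approximation order $r$.

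### C.1 Approximation in one variable

**Lemma 2.** Let $g_1,\dots,g_M:[0,1]^m\times[0,1]\to[-1,1]$ have complexity at most $Q$, and let $r\ge1$. There is a set $\Sigma$ of complexity at most $C_r(MQ)^\kappa$ whose fibres $\Sigma_x$ are finite and contain $0$ and $1$, with the following property. Off $\Sigma$, every $g_i$ is $C^\infty$ in $t$, and
$$|\partial_t^jg_i(x,t)|\le(4j)^j\operatorname{dist}(t,\Sigma_x)^{-j},\qquad1\le j\le r. \tag{4}$$

*Proof.* By taking a union, it suffices to treat one function $g$. Let $\mathcal P$ consist of the polynomials $P(x,t,v)$ describing its graph, together with all their derivatives in $v$.

Suppose that on an open interval of values of $t$, the function $g(x,\cdot)$ is continuous, and that $P=0$ and $P_v\ne0$ along its graph. By the implicit function theorem, $g(x,\cdot)$ is smooth there and $\partial_t^jg=R_{P,j}/P_v^{2j}$ along the graph, where
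$$R_{P,1}=-P_tP_v,\qquad R_{P,j+1}=P_v\big(P_v\,\partial_tR_{P,j}-P_t\,\partial_vR_{P,j}\big)-2jR_{P,j}\,(P_{vt}P_v-P_{vv}P_t).$$
In particular, $\deg R_{P,j}\le2jQ$.

Call $(x,t)$ *regular* if, for some $P\in\mathcal P$, these conditions hold on an open subinterval of $(0,1)$ containing $t$, and each of $R_{P,1},\dots,R_{P,r+1}$ has constant sign along the graph there. Signs take values in $\{-,0,+\}$. Regularity is a Boolean combination of $C_rQ^2$ first-order conditions, each in a fixed number of variables. By (A1), the set $\Sigma$ of irregular points has the required complexity.

To see that the fibres are finite, fix $x$. Outside finitely many $t$, the function $g(x,\cdot)$ is continuous and all the polynomials above have locally constant sign along its graph. At such a $t$, some defining polynomial $P(x,t,\cdot)$ vanishes at $v=g(x,t)$ without vanishing identically. Otherwise the graph would contain a vertical interval. One of its $v$-derivatives, possibly $P$ itself, has a simple zero there. Since signs are locally constant, $(x,t)$ is regular.

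On each component of $[0,1]\setminus\Sigma_x$, the derivative $\partial_t^{j+1}g$ has constant sign, so $\partial_t^jg$ is monotone. Let $\delta=\operatorname{dist}(t,\Sigma_x)$. Apply the mean value theorem for $j$-th differences, with step $\delta/(2j)$, on each side of $t$. It gives a point on each side at which $|\partial_t^jg|\le2^j(2j/\delta)^j$. Monotonicity yields (4). ∎

Let $L_1,\dots,L_r$ be the Lagrange polynomials for the nodes $\theta_e=e/(r+1)$, $1\le e\le r$.

**Lemma 3.** In the setting of Lemma 2, let $S\ge2$ be an integer. There are functions $0=b_0(x)\le\dots\le b_N(x)=1$ such that $N$ and their complexities are at most $C_r(MQS)^\kappa$, and the following holds. Put
$$g_{i,k,e}(x)=g_i\big(x,\ b_{k-1}+\theta_e(b_k-b_{k-1})\big).$$
For each $x$, outside a set of $t$ of length at most $2S^{-r}$, we have for all $i$
$$\Big|g_i(x,t)-\sum_{e=1}^rL_e\Big(\frac{t-b_{k-1}}{b_k-b_{k-1}}\Big)g_{i,k,e}(x)\Big|\le C_rS^{-r}\qquad\text{when }b_{k-1}<t<b_k. \tag{5}$$

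*Proof.* Let $\Theta$ consist of $0,\frac12,1$, all numbers $S^{-r}(1+1/S)^j\le\frac12$ with integer $j\ge0$, and their reflections about $\frac12$. Then $|\Theta|\le C_rS^2$.

Enumerate $\Sigma_x$ by (A2), and subdivide each interval between consecutive points by an affine copy of $\Theta$. This defines the $b_k$, whose complexities are bounded by (A1).

Discard the first and last piece of each subdivision. Their total length is $2S^{-r}$. Every remaining nonempty piece has length at most $1/S$ times its distance from $\Sigma_x$. The interpolation remainder formula and (4) give (5). ∎

### C.2 Common coordinates for many functions

**Lemma 4.** Let $g_1,\dots,g_M:[0,1]^m\to[-1,1]$ have complexity at most $Q$, and let $r\ge1$ and $S\ge2$. There are a partition of $[0,1]^m$ into cells, a map $\psi:[0,1]^m\to\mathbb R^m$, and functions $\tilde g_i$ such that:

1. the number of cells, their complexities and the complexity of $\psi$ are at most $C_r(MQS)^\kappa$;
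2. on each cell, each $\tilde g_i$ is a polynomial in $\psi$ of degree at most $mr$;
3. outside a set of volume at most $2mS^{-r}$, we have $|g_i-\tilde g_i|\le C_rS^{-r}$ for all $i$.

Consequently, every linear combination of the $\tilde g_i$ has complexity at most $C_r(MQS)^\kappa$.

*Proof.* We use induction on $m$. For $m=0$ the functions are constants. For $m\ge1$, write points as $(x,t)$ and apply Lemma 3. By (A1), the number and the complexities of the functions $g_{i,k,e}(x)$ are at most $C_r(MQS)^\kappa$. The induction hypothesis gives cells $A'$, a map $\psi'$ and approximations $\tilde g_{i,k,e}$ for all of them.

The new cells are the sets $\{(x,t):x\in A',\ b_{k-1}(x)<t<b_k(x)\}$. On such a cell define
$$\psi(x,t)=\Big(\psi'(x),\ \frac{t-b_{k-1}}{b_k-b_{k-1}}\Big),\qquad \tilde g_i(x,t)=\sum_eL_e\big(\psi_m(x,t)\big)\,\tilde g_{i,k,e}(x).$$
The remaining null set forms one more cell, on which we set $\psi=0$ and $\tilde g_i=0$.

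Property 1 follows from (A1), and property 2 holds by construction. Property 3 follows from (5), the induction hypothesis and Fubini's theorem.

Finally, on each cell a linear combination of the $\tilde g_i$ is a single polynomial in $\psi$. Its graph is defined using only $m$ existential quantifiers, so (A1) applies with an exponent independent of $M$ and $r$. ∎

### C.3 Closure properties of tame families

**Lemma 5.** If $g$ is tame on $[0,1]^{m+1}$ with $m\ge1$, then $G(x)=\int_0^1g(x,t)\,dt$ is tame.

*Proof.* Dividing by a power of $\beta$, we may assume that $|g|\le1$ and $\operatorname{Lip}(g)\le1$. The same bounds then hold for $G$.

Fix $K,\eta>0$, and let $\eta'>0$ be small. Choose $\hat g$ with values in $[-1,1]$, within $C\beta^{-mK}$ of $g$, and of complexity at most $C\beta^{\eta'}$. Put $S=\lceil\beta^{\eta'}\rceil$.

Apply Lemma 3 to $\hat g$ and integrate (5). The interpolants are bounded by $C_r$ on the discarded pieces as well. Hence, uniformly in $x$,
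$$\int_0^1\hat g(x,t)\,dt=\sum_{k,e}\Big(\int_0^1L_e\Big)\varphi_{k,e}(x)+O_r(S^{-r}),\qquad \varphi_{k,e}=(b_k-b_{k-1})\,\hat g_{k,e}.$$
Now apply Lemma 4 to the $rN$ functions $\varphi_{k,e}$. Let $\hat G$ be the sum above with each $\varphi_{k,e}$ replaced by its approximation. Let $E$ be the set on which at least one of the inequalities in Lemma 4(3) fails.

The number $rN$ and the complexities of $\hat G$ and $E$ are at most $C_r\beta^{\kappa\eta'}$. Since $\kappa$ does not depend on $r$, we may first choose $\eta'$ with $\kappa\eta'$ as small as we wish, and then choose $r$ large. We obtain a number $\delta=C\beta^{-mK}$ such that
$$\operatorname{vol}(E)\le\delta,\qquad|G-\hat G|\le\delta\ \text{ outside }E.$$

It remains to remove the exceptional set. We may assume $2\delta\le1$, since for bounded $\beta$ the zero function is an adequate approximation. Define
$$\tilde G(x)=\sup\big\{\hat G(x'):x'\in[0,1]^m\setminus E,\ |x'-x|_\infty\le(2\delta)^{1/m}\big\}.$$
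The neighbourhood of $x$ in this formula has volume at least $2\delta$, so the supremum is over a nonempty set. Since $G$ is $1$-Lipschitz, $|\tilde G-G|\le C\beta^{-K}$ everywhere. By (A1), $\tilde G$ has complexity at most $C\beta^{\kappa\eta'}\le C\beta^\eta$. ∎

**Lemma 6.** Tame families are closed under:

1. sums, products, ReLU, and multiplication by constants of size at most $\beta$;
2. maximization over some of the variables;
3. $g\mapsto1/g$, if $g\ge\beta^{-C}$ for some $C$;
4. $g\mapsto e^g$, if $g\le0$;
5. composition with a fixed admissible map, if its inputs are bounded uniformly in $(\beta,W)$.

*Proof.* Each operation preserves the first condition in Definition 3. Each also magnifies uniform errors by at most a fixed power of $\beta$, provided that we clip the approximations to the stated ranges. Such a loss is harmless because $K$ is arbitrary.

For parts 1–3, apply the operation to the approximations, with a supremum in part 2. By (A1), complexities are raised to a fixed power. This is harmless because $\eta$ is arbitrary.

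For part 4, replace $e^u$ by zero for $u<-K\log\beta$. On $[-K\log\beta,0]$, use its Taylor polynomial of degree $\lceil e^2K\log\beta\rceil$. The error is at most $\beta^{-K}$.

For part 5, treat the factors of the admissible map in turn. Their inputs lie in fixed boxes. Approximate each smooth factor by (A4), with $S=\lceil\beta^{\eta'}\rceil$ for small $\eta'$ and with $r\ge K/\eta'$. ∎

*Proof of Proposition 1.* The states $\xi^0$ are tame by Lemma 6(5). Suppose that $\xi=\xi^{\ell-1}$ is tame. For a head of layer $\ell$ with score matrix $W'$, put
$$s(z,z')=\langle\xi(z),W'\xi(z')\rangle-\max_{z''\in Z_\pm}\langle\xi(z),W'\xi(z'')\rangle,\qquad w(z,z')=e^{s(z,z')}, \tag{6}$$
where $z\in Z$ and $z'\in Z_\pm$. For each pair of labels, $s$ and $w$ are tame functions of $(x,x')$ by Lemma 6. By Lemma 5, applied $d$ times, the integrals $\int w\,d\mu_0$ and $\int w\,\xi\,d\mu_0$ are tame in $x$.

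The function $s(z,\cdot)$ vanishes somewhere on $Z_\pm$ and has Lipschitz constant at most $\beta^C$. Thus $w(z,\cdot)\ge1/e$ on a cube of side $\beta^{-C'}$ for one of the two labels, and
$$\int w(z,z')\,d\mu_0(z')\ge\beta^{-C''}. \tag{7}$$
The attention output is the quotient of the two integrals, so it is tame. It is bounded by $B$. Lemma 6(5) now shows that $\xi^\ell$ is tame. ∎

## D Proof of Theorem 2

By Theorem 1, we may assume that $\beta$ exceeds any given constant. Fix $\eta\in(0,1)$. We prove the bound $c\beta^{-\alpha-(4\alpha+d)\eta}$, which suffices.

Throughout, $\xi^\ell$ denotes the states of the run on $\mu_0$. Exponents written $C_T$ depend only on $T$ and $d$.

**Step 1: The output depends on a family of linear statistics.** Let $\mathcal G$ consist of the functions $w(z,\cdot)\,v(\cdot)$ on $Z_\pm$. Here $w$ is the weight (6) of any head in any layer $\ell$, the token $z$ ranges over $Z$, and $v$ is either $1$ or a coordinate of $\xi^{\ell-1}$. These functions are $\beta^{C_T}$-Lipschitz. For a probability measure $\nu$ on $Z_\pm$, set
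$$\Delta(\nu)=\sup_{g\in\mathcal G}\Big|\int g\,d(\nu-\mu_0)\Big|.$$
We claim that
$$\sup_x|T_W(\nu,x)-T_W(\mu_0,x)|\le\beta^{C_T}\Delta(\nu). \tag{8}$$

For one head and one token, write $N_\nu=\int w\,\xi^{\ell-1}d\nu$ and $Z_\nu=\int w\,d\nu$. Then
$$\frac{N_\nu}{Z_\nu}-\frac{N_{\mu_0}}{Z_{\mu_0}}=\frac1{Z_{\mu_0}}\Big(\frac{N_\nu}{Z_\nu}(Z_{\mu_0}-Z_\nu)+N_\nu-N_{\mu_0}\Big).$$
By (7) and $|N_\nu/Z_\nu|\le B$, this has norm at most $\beta^{C_T}\Delta(\nu)$. This is the cost of changing the measure while keeping the states fixed.

Let $e_\ell$ be the uniform distance between the layer-$\ell$ states of the two runs. Lemma 1(ii) bounds the cost of then changing the states, and we obtain
$$e_\ell\le C\beta\,e_{\ell-1}+\beta^{C_T}\Delta(\nu),\qquad e_0=0.$$
This proves (8).

**Step 2: A cube on which all states are smooth.** Let $K\ge2$ be large, and choose an integer $r\ge K/\eta$. By Proposition 1, each coordinate of each $\xi^\ell(\cdot,\pm1)$ is within $C\beta^{-K-1}$ of a semialgebraic function bounded by $B$, of complexity at most $C\beta^{\eta'}$. Here $\eta'>0$ is as small as we wish. Denote these approximations by $\hat\xi^\ell$.

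Apply Lemma 2 to all of them, divided by $B$, with $x_1$ in the role of $t$. The resulting set $\Sigma$ has empty interior. For small enough $\eta'$, (A3) gives a cube of side $4\rho$ that misses $\Sigma$, where $\rho=c\beta^{-\eta}$.

Let $J'$ and $J$ be the concentric cubes of sides $2\rho$ and $\rho$. By (4),
$$|\partial_1^j\hat\xi^\ell|\le C\rho^{-j}\quad\text{on }J',\qquad0\le j\le r. \tag{9}$$

**Step 3: Attention kernels are smooth at scale $\rho\beta^{-1/2}$.** Fix $g=w(z,\cdot)\,v\in\mathcal G$ and a label $y$. In (6), replace $\xi(z')$ by $\hat\xi(x,y)$, leaving $\xi(z)$ and the maximum unchanged. Call the result $\hat s(x)$, and let $\hat v$ be the approximation of $v$.

We have $|\hat s-s|\le C\beta^{-K}$. For large $\beta$, it follows that
$$u:=1-\hat s\ge0,\qquad|g(\cdot,y)-e^{\hat s}\hat v|\le C\beta^{-K}.$$
Put $\lambda=\beta^{1/2}/\rho$. For $2\le j\le r$, (9) gives $|\partial_1^ju|\le C\beta\rho^{-j}\le C\lambda^j$ on $J'$.

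For the first derivative we use nonnegativity, as in the inequality of Glaeser (1963). Let $x\in J$ and $\tau=1/(2\lambda)$, and let $\mathbf e_1$ be the first coordinate vector. Then $x\pm\tau\mathbf e_1\in J'$, and
$$0\le u(x\pm\tau\mathbf e_1)\le u(x)\pm\tau\,\partial_1u(x)+C.$$
Hence $|\partial_1u|\le C\lambda(1+u)$ on $J$. By the chain rule,
$$|\partial_1^je^{-u}|\le C\lambda^j(1+u)^je^{-u}\le C\lambda^j\quad\text{on }J,\qquad0\le j\le r. \tag{10}$$
The constants are uniform over $\mathcal G$.

**Step 4: An invisible regression function.** Let $\chi$ be a fixed smooth bump, rescaled so that it is supported inside $J$ and equals $1$ on the concentric cube of side $\rho/2$. Define
$$\omega=\beta^{1/2+2\eta},\qquad f(x)=c_0\,\omega^{-\alpha}\chi(x)\cos(\omega x_1).$$
For large $\beta$ the product $\omega\rho$ is large. Thus $f\in\mathcal F$ for a small constant $c_0$, and
$$\|f\|_2^2\ge c\,\omega^{-2\alpha}\rho^d\ge c\,\beta^{-\alpha-(4\alpha+d)\eta}. \tag{11}$$

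By (2),
$$\int g\,d(\mu_f-\mu_0)=\frac12\sum_{y=\pm1}y\int g(x,y)f(x)\,dx.$$
Replace $g(\cdot,y)$ by $e^{\hat s}\hat v$, at a cost of $C\beta^{-K}$. By (9) and (10), $|\partial_1^r(e^{\hat s}\hat v\chi)|\le C\lambda^r$. Integrating by parts $r$ times in $x_1$ bounds the remaining integral by $C(\lambda/\omega)^r\le C\beta^{-\eta r}$. Therefore
$$\Delta(\mu_f)\le C\beta^{-K}. \tag{12}$$

**Step 5: Finite samples.** Let $\mu_n$ be sampled from $\mu\in\{\mu_0,\mu_f\}$, and let $d_1$ denote the 1-Wasserstein distance. Partitioning $[0,1]^d$ into $k^d$ equal cubes gives $\mathbb E\,d_1(\mu_n,\mu)\le C(1/k+\sqrt{k^d/n})$. Take $k=\lceil n^{1/(d+2)}\rceil$. Since $d_1$ is bounded, we get $\mathbb E\,d_1(\mu_n,\mu)^2\le Cn^{-1/(d+2)}$.

Moreover, $\Delta(\mu_n)\le\Delta(\mu)+\beta^{C_T}d_1(\mu_n,\mu)$. By (8) and (12), under both laws,
$$\Big(\mathbb E\,\|T_W(\mu_n,\cdot)-T_W(\mu_0,\cdot)\|_2^2\Big)^{1/2}\le C\beta^{C_T}\big(\beta^{-K}+n^{-1/(2d+4)}\big).$$
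The exponent $C_T$ does not depend on $K$. In view of (11), we can choose $K$ and $D$ so that the right side is at most $\|f\|_2/4$ for all large $\beta$ and all $n\ge\beta^D$.

The fixed function $T_W(\mu_0,\cdot)$ is then within $R_n(T,W)^{1/2}+\|f\|_2/4$ of both $0$ and $f$ in $L^2$. Hence $R_n(T,W)\ge\|f\|_2^2/16$, and (11) completes the proof. ∎

## E Proofs in Section 5

In both constructions, a token keeps in its state everything that it has computed. A head can therefore use the logit $\gamma\langle a(z),b(z')\rangle$ for any stored vectors $a,b$ and any $\gamma\in[0,\beta]$. It can also use $-\gamma|a(z)-b(z')|^2$, because terms depending only on $z$ cancel in (1).

### E.1 Two building blocks

Let $\bar y$ be the mean label. By Hoeffding's inequality, $|\bar y|\le\frac34$ except with probability at most $2e^{-n/32}$.

**Lemma 7.** Fix $b>0$ and $k\ge1$. There is a frozen block of $k$ layers with the following property. For every $\Gamma\in[0,\beta^k]$, some rescaling makes it map a stored number $u$ to $\operatorname{clip}_b(\Gamma u)$ at every token, exactly, whenever $|\bar y|\le\frac34$.

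*Proof.* A head with zero logits returns $\bar y$. A head with logits $\gamma\,u(z)\,y'$ returns the weighted mean label
$$t=\frac{\tanh(\gamma u)+\bar y}{1+\bar y\tanh(\gamma u)},\qquad\text{so that}\qquad\tanh(\gamma u)=\frac{t-\bar y}{1-t\bar y}.$$
On the set $|t|\le1$, $|\bar y|\le\frac34$, the last expression agrees with a globally smooth function. Clip it at $\tanh b$, and apply a smooth function that equals $\operatorname{artanh}$ on $[-\tanh b,\tanh b]$. This computes $\operatorname{clip}_b(\gamma u)$ in one layer.

If $\Gamma\ge1$, repeat this $k$ times with $\gamma=\Gamma^{1/k}$. If $\Gamma<1$, use $\gamma=\Gamma$ once and $\gamma=1$ afterwards. ∎

Next we recall local polynomial regression. Let $U(u)$ be the vector of monomials in $u\in\mathbb R^d$ of degree at most $q$. For a query $x$ and a bandwidth $h\in(0,1]$, put $u_i=(x_i-x)/h$ and
$$V=(V_0,V_1,V_2)=\frac1{nh^d}\sum_{i=1}^ne^{-|u_i|^2}\big(1,\ U(u_i)U(u_i)^\top,\ y_iU(u_i)\big).$$
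Let $\mathbf m_h(x)=(V_1,V_2)/V_0$.

**Lemma 8.** There are a compactly supported smooth function $\Psi$, constants $b,c,C>0$, and events $\mathcal E_x$ with $\mathbb P(\mathcal E_x^c)\le C/(nh^d)$ such that the following hold, uniformly in $x,h,n,f,\pi$. On $\mathcal E_x$, we have $V_0\ge c$ and $|\mathbf m_h(x)|_\infty\le b$. Moreover,
$$\mathbb E\big(\Psi(\mathbf m_h(x))-f(x)\big)^2\le C\Big(h^{2\alpha}+\frac1{nh^d}\Big).$$

*Proof.* The set $\{u:x+hu\in[0,1]^d\}$ contains a cube of side $\frac12$ with a vertex at $0$. Since $\frac12\le\pi\le2$, a change of variables gives
$$\mathbb EV_0\ge2c,\qquad\mathbb EV_1\succeq2cI,\qquad|\mathbb EV|\le C,\qquad\mathbb E|V-\mathbb EV|^2\le\frac C{nh^d}.$$
Let $\mathcal E_x=\{|V-\mathbb EV|\le c\}$. Chebyshev's inequality bounds the probability of its complement. On $\mathcal E_x$, the pair $\mathbf m_h(x)$ lies in a fixed compact set of pairs $(G,v)$ with $G$ positive definite. Choose $\Psi$ to equal the coefficient $(G^{-1}v)_0$ of the constant monomial on that set.

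By Taylor's theorem, $f(x+hu)=\langle U(u),\theta\rangle+O(h^\alpha|u|^\alpha)$ with $\theta_0=f(x)$. Hence $(\mathbb EV_1)^{-1}\mathbb EV_2=\theta+O(h^\alpha)$. On $\mathcal E_x$, it follows that
$$|\Psi(\mathbf m_h(x))-f(x)|\le C\big(h^\alpha+|V-\mathbb EV|\big).$$
Off $\mathcal E_x$ the error is bounded. ∎

### E.2 Proof of Theorem 3

Take $h=\max(\beta^{-1/2},n^{-1/(2\alpha+d)})$. The first layer uses the logits $-h^{-2}|x-x_i|^2$. It returns the weighted means of $x_i^\nu$ and $y_ix_i^\nu$ for all multi-indices with $|\nu|\le2q$.

By binomial expansion, a fixed polynomial map turns these into the weighted means of $(x_i-x)^\nu$ and $y_i(x_i-x)^\nu$. The entries of $\mathbf m_h(x)$ are these means multiplied by $h^{-|\nu|}\le\beta^q$. Lemma 7 performs the multiplications in $q$ further layers, and the last map applies $\Psi$.

The output is always bounded, and it equals $\Psi(\mathbf m_h(x))$ on $\mathcal E_x\cap\{|\bar y|\le\frac34\}$. Since $1/(nh^d)\le h^{2\alpha}$, Lemma 8 gives the result. ∎

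### E.3 Proof of Theorem 4

The output will be bounded, so we may assume that $n$ is large. Put
$$\beta=n^\varepsilon,\qquad J=\lceil24/\varepsilon\rceil,\qquad A=n^{1/((J+12)(2\alpha+d))},\qquad\varrho=A^{-10},\qquad\delta=A^2/n .$$
Then $A^{24}\le\beta$. Define $h$ by
$$h^{-2}=A^{24}\sum_{j=0}^JA^{2j},$$
so that $h\asymp n^{-1/(2\alpha+d)}$. We simulate the first layer of the preceding proof at this bandwidth. An error is called *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in the remaining variables.

**Step 1: Landmarks.** We use $2N+1$ parallel copies of one construction, where $N$ is a constant chosen below. Each copy is assigned $J$ indices of its own from $\{1,\dots,(2N+1)J\}$. For each index $s$, example $i$ computes
$$u_i^s=\min\big(1,\max\big(0,(x_{i,1}-s\delta)/\delta\big)\big).$$
Lemma 7 produces the constant $\delta$ in one layer, and it multiplies by $1/\delta\le n$ in $\lceil1/\varepsilon\rceil$ layers. We call the distinct values among $u_1^s,\dots,u_n^s$ the *landmarks* of $s$. Those in $(0,1)$ come from the slab $s\delta<x_{i,1}<(s+1)\delta$.

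A token holding $t\in[0,1]$ can now compute, in two layers,
$$\bar u_s(t)=\frac{\sum_iu_i^s\,e^{-A^{24}(t-u_i^s)^2}}{\sum_ie^{-A^{24}(t-u_i^s)^2}},\qquad\Phi_s(t)=\tfrac12+\operatorname{clip}_{1/2}\big(A(t-\bar u_s(t))\big)\in[0,1].$$

Call $t$ *safe for $s$* if some landmark $u$ satisfies $|t-u|\le1/(4A)$ and every other landmark $u'$ satisfies $(t-u')^2-(t-u)^2\ge\varrho$.

Suppose that $t$ is safe and $|t'-t|\le\varrho/4$. The corresponding gaps at $t'$ are at least $\varrho/2$, so $|\bar u_s(t')-u|\le ne^{-A^{14}/2}$. The clipping is inactive at both $t$ and $t'$. Consequently,
$$\Phi_s(t')-\Phi_s(t)=A(t'-t)+\text{negligible}. \tag{13}$$

**Step 2: Fine coordinates.** In a copy with indices $s_1,\dots,s_J$, every token computes
$$t_0(x)=x,\qquad t_j(x)=\Phi_{s_j}(t_{j-1}(x)),\quad1\le j\le J,$$
with $\Phi_{s_j}$ applied coordinatewise. The query then attends to the examples with the logits
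$$-A^{24}\sum_{j=0}^J|t_j(x)-t_j(x_i)|^2. \tag{14}$$
Call the copy *good at $x$* if, for every $j$, all coordinates of $t_{j-1}(x)$ are safe for $s_j$. We claim that in a good copy, the exponential of (14) differs negligibly from $e^{-|x-x_i|^2/h^2}$ for every $i$.

First suppose that $|t_j(x_i)-t_j(x)|_\infty\le\varrho/4$ for all $j$. Induction using (13) gives
$$t_j(x_i)-t_j(x)=A^j(x_i-x)+\text{negligible}. \tag{15}$$
Thus (14) equals $-|x-x_i|^2/h^2$ up to a negligible error.

Otherwise, let $j$ be the first index at which the inequality fails. Formula (15) still holds at this index, so $A^j|x_i-x|\ge\varrho/8$. Both logits are then at most $-A^{24}\varrho^2/64=-A^4/64$, and both exponentials are negligible. This proves the claim.

On $\mathcal E_x$, the Gaussian weights sum to $nh^dV_0\ge c$. Hence a good copy obtains the weighted moments of Section E.2 with negligible error. It then proceeds as in that section. The factors $h^{-|\nu|}$ are at most $n$, so they require $\lceil1/\varepsilon\rceil$ layers and keep the error negligible.

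On $\mathcal E_x\cap\{|\bar y|\le\frac34\}$, every good copy therefore outputs $\Psi(\mathbf m_h(x))$ up to a negligible error. The network returns the median of the $2N+1$ outputs, which is an admissible map. The total depth is $O(1/\varepsilon)$, and only the scalars multiplying the logits depend on $n$.

**Step 3: Most copies are good.** Fix $x$. The slab endpoints cut $[0,1]$ into finitely many intervals. Condition on which of these contains each $x_{i,1}$. By Chernoff's bound, except with negligible probability, every slab contains between $A^2/4$ and $4A^2$ examples. Given such an assignment, the landmarks in $(0,1)$ are independent, with densities in $[\frac14,4]$.

Fix $t\in[0,1]$ and an index $s$. The probability that no landmark is within $1/(4A)$ of $t$ is at most
$$\Big(1-\frac1{16A}\Big)^{A^2/4}\le e^{-A/64}.$$
Next consider a pair $u,u'$ of landmarks, at least one of which lies in $(0,1)$. Conditioning on the other one gives
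$$\mathbb P\big(|(t-u')^2-(t-u)^2|<\varrho\big)\le C\sqrt\varrho=CA^{-5}.$$
There are $O(A^4)$ such pairs. The pair $\{0,1\}$ cannot violate the gap condition when one of its members is within $1/(4A)$ of $t$. Hence $t$ is unsafe for $s$ with probability at most $C/A$.

The vector $t_{j-1}(x)$ depends only on the slabs $s_1,\dots,s_{j-1}$, so it is conditionally independent of the landmarks of $s_j$. A union bound shows that a copy fails to be good with probability at most $CdJ/A$.

Different copies use different slabs and are conditionally independent. The probability that at least $N+1$ of them fail is therefore at most $2^{2N+1}(CdJ/A)^{N+1}$. Since $A$ is a fixed power of $n$, this is $O(1/n)$ for a sufficiently large constant $N$.

**Step 4: The risk.** The prediction is bounded. It differs negligibly from $\Psi(\mathbf m_h(x))$ outside an event of probability $O(1/(nh^d))$. By Lemma 8,
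$$R_n(T,W)\le C\Big(h^{2\alpha}+\frac1{nh^d}\Big)\le C\,n^{-2\alpha/(2\alpha+d)}.\qquad∎$$
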